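# The Exact Worst-Case Cost of Monte Carlo Policy Evaluation with Truncated Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo policy evaluation spends a budget of simulated transitions to estimate an expected return. Poiani, Metelli and Restelli (2023) found a schedule of trajectory lengths that minimizes, within a factor $\sqrt2$, a confidence bound for one particular estimator. We optimize the schedule and the estimator jointly. Let rewards lie in $[0,1]$ and put $\Phi=\sum_{t<T}\gamma^t\sqrt{t+1}$. The least budget that guarantees accuracy $\epsilon$ with probability $1-\delta$ is $(1+o(1))\,z_\delta^2\Phi^2/(4\epsilon^2)$, where $z_\delta$ is the two-sided Gaussian quantile. This holds as the relative accuracy tends to zero, uniformly in the discount factor, the horizon and $\delta\le1/2$. A closed-form schedule with a linear estimator attains this budget, and no adaptive algorithm with a generative model does better. For an infinite horizon and $\gamma\to1$, the budget is smaller than that of the earlier method by a factor $8/\pi$. We also find the exact error exponent of fixed schedules at every accuracy, and we extend the construction to off-policy evaluation.

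## 1 Introduction

A basic task in Reinforcement Learning (RL) is to estimate the expected discounted return of a policy with a simulator that can be reset. The resource is a budget of $\Lambda$ transitions. The user decides how long each trajectory runs and how the observed rewards are combined.

Poiani et al. (2023a) studied the first decision. Their estimator averages, at each time step, all rewards seen at that step. They bounded its error by Hoeffding's inequality, found a schedule that nearly minimizes the bound (their Theorem 3.3), and deduced a Probably Approximately Correct (PAC) guarantee (their Theorem 3.4). The optimality is relative to one estimator and one inequality. This leaves a question: *what is the smallest worst-case error that any method can achieve with $\Lambda$ transitions, and which method achieves it?*

**Contributions and Outline.** After fixing notation (Section 2), we answer this question in Section 3.1. The optimal method draws a number of trajectories of length $h$ proportional to $\gamma^h/\sqrt h$. Apart from rounding, it uses only the *last* reward of each.

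- Theorem 3.3 gives its confidence interval, with a smaller leading constant than before and no factor $\sqrt2$.
- Theorem 3.4, our main result, determines the optimal budget with its exact constant, among all adaptive algorithms.
- Theorem 3.6 determines the exact error exponent of fixed schedules, including at accuracies that are not small.

Section 3.2 treats off-policy evaluation, and Section 3.3 discusses the scope of the results. Related works are in Appendix A and all proofs are in Appendix B.

## 2 Preliminaries

**Markov Decision Process.** An *instance* is a Markov Decision Process (MDP) $(\mathcal S,\mathcal A,R,P,\gamma,\nu)$ with $R:\mathcal S\times\mathcal A\to[0,1]$, together with a policy $\boldsymbol\pi$. The reward function $R$ and the kernel $P$ are unknown. With $R_t=R(s_t,a_t)$, the target is
$$J=\sum_{t=0}^{T-1}\gamma^t\,\mathbb E R_t .$$
We allow $\gamma\in(0,1]$, and also $T=\infty$ when $\gamma<1$. Sums over $t$ run over $0\le t<T$ unless stated otherwise. Define
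$$H_t=\sum_{s=t}^{T-1}\gamma^s,\qquad H=H_0,\qquad \Phi=\sum_t\gamma^t\sqrt{t+1}.$$
Thus $J\in[0,H]$, and $\epsilon/H$ is the relative accuracy.

**Algorithms.** A *Data Collection Strategy* (DCS) is a sequence of integers $n_0\ge n_1\ge\dots\ge0$ with $\sum_tn_t\le\Lambda$. It prescribes independent trajectories, where the $i$-th has length $|\{t:n_t\ge i\}|$ and rewards $R_t^{(i)}$. A *fixed* algorithm chooses a DCS in advance and applies any estimator to the trajectories.

An *adaptive* algorithm makes at most $\Lambda$ queries $(s,a)$. Each returns $R(s,a)$ and a draw from $P(\cdot|s,a)$. Queries may depend on earlier answers and on internal randomness, and draws from $\nu$ are free. Every fixed algorithm is also adaptive.

An algorithm is *$(\epsilon,\delta)$-correct* if $\mathbb P(|\hat J-J|>\epsilon)\le\delta$ on every instance with the given $\gamma$ and $T$. Let $\Lambda_{\rm fix}(\epsilon,\delta)$ and $\Lambda_{\rm ada}(\epsilon,\delta)$ be the least budgets of correct algorithms of the two kinds. For a standard normal $\mathcal N$, write $Q(x)=\mathbb P(|\mathcal N|>x)$, and define $z_\delta$ by $Q(z_\delta)=\delta$.

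**The Earlier Guarantee.** Put $c_t=H_t^2-H_{t+1}^2$ and $C=\sum_t\sqrt{c_t}$. Poiani et al. (2023a) use the estimator
$$\hat J_{\rm avg}=\sum_t\frac{\gamma^t}{n_t}\sum_{i\le n_t}R_t^{(i)}.$$
They prove the confidence half-width
$$f(\boldsymbol n)=\sqrt{\frac12\log\frac2\delta\,\sum_t\frac{c_t}{n_t}}\;\ge\;C\sqrt{\frac{\log(2/\delta)}{2\Lambda}},\tag{1}$$
where the inequality is Cauchy–Schwarz. Their DCS is within a factor $\sqrt2$ of the minimum of $f$. No choice of DCS takes this guarantee below the constant $C$.

## 3 Optimal Truncation in Monte Carlo Evaluation

We would like to estimate each $\mathbb ER_t$ from its own group of $q_t$ trajectories. The ideal group sizes are not integers, and many are less than one. We therefore let adjacent groups share a trajectory.

**Definition 3.1 (Fractional DCS).** Let $T\le\Lambda<\infty$ and $K=\Lambda-T+1$. A *fractional DCS* is a vector of positive reals $(q_t)$ with $\sum_t(t+1)q_t=K$. Put $g_t=\sum_{s=t}^{T-1}q_s$ and $g_T=0$, and define
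$$n_t=\lceil g_t\rceil,\qquad \alpha_{it}=\text{length of }(i-1,i]\cap(g_{t+1},g_t].$$

Sharing costs nothing in exponential moments.

**Proposition 3.2.** The sequence $(n_t)$ is a DCS with budget $\Lambda$. Moreover $\sum_i\alpha_{it}=q_t$, and $\alpha_{it}>0$ only if $i\le n_t$. If $Y_t$ is a real function of the first $t+1$ transitions of a trajectory, then
$$\log\mathbb E\exp\Big(\sum_{i,t}\alpha_{it}Y_t^{(i)}\Big)\le\sum_tq_t\log\mathbb Ee^{Y_t}.\tag{2}$$

### 3.1 On-Policy Data Collection Strategy

Our schedule and estimator are
$$q_t=\frac K\Phi\,\frac{\gamma^t}{\sqrt{t+1}},\qquad \hat J=\frac\Phi K\sum_{i,t}\alpha_{it}\sqrt{t+1}\,R_t^{(i)}.\tag{3}$$
They depend only on $\gamma$, $T$ and $\Lambda$. All but at most $T-1$ trajectories contribute their last reward alone.

**Theorem 3.3.** Let $\delta\in(0,1)$.

(a) If $T\le\Lambda<\infty$, the estimator (3) is unbiased and has variance at most $\Phi^2/(4K)$. With probability at least $1-\delta$,
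$$|\hat J-J|\le\Phi\sqrt{\frac{\log(2/\delta)}{2(\Lambda-T+1)}}.$$

(b) For every $T\le\infty$ and every $\Lambda\ge1$, a truncated version of (3) satisfies, with probability at least $1-\delta$,
$$|\hat J-J|\le\Phi\sqrt{\frac{\log(2/\delta)+1/2}{2\Lambda}}.$$
In particular, $\Lambda_{\rm fix}(\epsilon,\delta)\le\lceil\Phi^2\log(4/\delta)/(2\epsilon^2)\rceil$ for all $\epsilon>0$.

Part (b) needs neither $\Lambda\ge T$ nor the condition linking $\epsilon$, $\delta$ and $T$ in the earlier PAC bound. Our main theorem says that $\Phi$ cannot be improved.

**Theorem 3.4 (Exact minimax budget).** For every $\eta\in(0,1)$ there is $\epsilon_0>0$, depending only on $\eta$, such that for all $\gamma$ and $T$, all $\delta\in(0,1/2]$ and all $0<\epsilon\le\epsilon_0H$,
$$(1-\eta)\frac{z_\delta^2\Phi^2}{4\epsilon^2}\le\Lambda_{\rm ada}(\epsilon,\delta)\le\Lambda_{\rm fix}(\epsilon,\delta)\le(1+\eta)\frac{z_\delta^2\Phi^2}{4\epsilon^2}.$$
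The upper bound is attained by (3), run with horizon $\min\{T,\lceil2H\log(H/\epsilon)\rceil\}$.

The lower bound uses rewards $(1+X_t)/2$, where $X_t\in\{\pm1\}$ and $\sqrt{t+1}\,X_t$ is a martingale. Tilting its increments by a small parameter $\theta$ moves $J$ by about $\theta\Phi/2$. Each increment has conditional variance one. Every query therefore carries about the same information on $\theta$, and adaptivity cannot help.

The next result quantifies the gain over (1).

**Proposition 3.5.** We always have $\frac49H^3\le\Phi^2\le H^3$. If $T\ge2$, then $\Phi^2<H^3$ and $\Phi<C$. Furthermore:

- If $T=\infty$, then $C^2/\Phi^2\ge1+\gamma$. As $\gamma\to1$, $\Phi^2\sim\frac\pi4(1-\gamma)^{-3}$ and $C^2/\Phi^2\to8/\pi$.
- If $\gamma=1$, then $\Phi^2\sim\frac49T^3$ and $C^2/\Phi^2\to2$ as $T\to\infty$.

Theorem 3.3(a) thus beats even the exact minimum of $f$ once $\Lambda/K<C^2/\Phi^2$. Part (b) beats it at every budget if $1+1/(2\log(2/\delta))<C^2/\Phi^2$.

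A sharper analysis of $\hat J_{\rm avg}$ could not close this gap. Suppose that all rewards of a trajectory equal one fair coin in $\{0,1\}$. By Lemma B.2 of Poiani et al. (2023a), every DCS then has
$$\operatorname{Var}\hat J_{\rm avg}=\frac14\sum_t\frac{c_t}{n_t}\ge\frac{C^2}{4\Lambda}.$$
This includes the instance-optimal DCS that serves as the benchmark for the adaptive method of Poiani et al. (2023b).

Another competitor is the classical estimator that reads one reward at a geometric time. One sample has variance up to $H^2/4$ and mean cost $H$. The table lists the worst-case value of $4(1-\gamma)^3\times\text{cost}\times\text{variance}$ for large budgets and horizons, in the limit $\gamma\to1$.

| Method | Constant |
|---|---|
| $\hat J_{\rm avg}$ with its best DCS | $2$ |
| One reward at a geometric time | $1$ |
| Equation (3) | $\pi/4$ |

When $\epsilon/H$ is not small, the Gaussian formula is no longer exact. For fixed algorithms we can still determine the error exponent. For $\epsilon\in(0,H/2)$, let $r(\epsilon)$ be the unique $r>0$ with
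$$\frac12\sum_t\gamma^t\sqrt{1-e^{-2r(t+1)}}=\epsilon.\tag{4}$$
Since $1-e^{-x}\le x$, we have $r(\epsilon)\ge2\epsilon^2/\Phi^2$. The ratio of the two sides tends to one as $\epsilon\to0$.

**Theorem 3.6 (Exact error exponent).** Let $T\le\Lambda<\infty$ and $\epsilon\in(0,H/2)$. Let $\delta^*$ be the infimum of all $\delta$ for which some fixed algorithm with budget $\Lambda$ is $(\epsilon,\delta)$-correct. Then
$$\frac1{4\Lambda}\,e^{-r(\epsilon)(\Lambda+T)}\le\delta^*\le2\,e^{-r(\epsilon)(\Lambda-T+1)}.$$
Consequently, $\Lambda_{\rm fix}(\epsilon,\delta)\sim\log(1/\delta)/r(\epsilon)$ as $\delta\to0$.

### 3.2 Off-Policy Data Collection Strategy

Now the data come from $\boldsymbol\pi$, and the target is the return $\bar J$ of a policy $\bar{\boldsymbol\pi}\ll\boldsymbol\pi$. Let
$$\omega_t=\prod_{j\le t}\frac{\bar{\boldsymbol\pi}(a_j|s_j)}{\boldsymbol\pi(a_j|s_j)}.$$
Suppose that bounds $d_t\ge\mathbb E\omega_t^2$ on the exponentiated 2-Rényi divergences are known. Put $\Phi_d=\sum_t\gamma^t\sqrt{(t+1)d_t}$.

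**Theorem 3.7.** Let $T\le\Lambda<\infty$ and $\delta\in(0,1)$. Under the fractional DCS $q_t\propto\gamma^t\sqrt{d_t/(t+1)}$, an explicit estimator satisfies, with probability at least $1-\delta$,
$$|\hat J-\bar J|\le\Phi_d\sqrt{\frac{\log(2/\delta)}{2(\Lambda-T+1)}}.$$
Conversely, let $d_t=d\ge1$ for all $t$, and let $\epsilon\in(0,H/2)$. A fixed algorithm that is $(\epsilon,\delta)$-correct on all instances obeying these bounds must have
$$\delta\ge\frac1{4\Lambda}\,e^{-r(\epsilon)(\Lambda/d+T)}.$$

For constant $d_t=d$, the schedule is that of (3). The two error exponents are then $2\epsilon^2/(d\Phi^2)$ and $r(\epsilon)/d$, and their ratio tends to one as $\epsilon\to0$. By comparison, the one-sided off-policy bound that Poiani et al. (2023a, Section 3.2) minimize is at least $C\sqrt{d(1-\delta)/(\delta\Lambda)}$. Unlike theirs, our off-policy estimator is biased and takes $\delta$ and $(d_t)$ as inputs.

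### 3.3 Discussion

Our upper bounds do not use the Markov property, and the trajectories can be generated in parallel. By Theorem 3.4, observing states, restarting from arbitrary states and adapting the schedule give no first-order gain in the worst case.

The on-policy improvement over (1) is a constant factor, and the lower bound shows that no more is available. The result concerns the worst case only. On a particular instance, such as one that mixes quickly, averaging all rewards can be much better than (3).

## 4 Conclusions and Future Works

The worst-case cost of policy evaluation is governed by $\Phi=\sum_t\gamma^t\sqrt{t+1}$, and a fixed schedule with a linear estimator attains it. Two questions remain open. We do not know whether adaptivity improves the exponent $r(\epsilon)$ at a fixed accuracy. We also have not determined the optimal off-policy constant when $d_t$ varies with $t$.

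## Appendix A Related Works

The worst-case formulation and the notion of a DCS are from Poiani et al. (2023a). Poiani et al. (2023b) keep the estimator and learn the schedule from data. Glasserman and Staum (2003) had solved the allocation problem for a given reward covariance, and they also proposed missing-data corrections. Cui et al. (2020) optimize a random truncation time for a given process.

Randomized estimators of discounted sums go back to Glynn (1983) and Fox and Glynn (1989). Metelli et al. (2023) analyze the geometric one-reward estimator among others, and they prove minimax rates that depend on the spectral gap. The cubic dependence on the effective horizon is familiar from Azar et al. (2013). The proportions in (3) follow the usual square-root rule for independent groups with unequal costs (Giles, 2008; Rhee and Glynn, 2015). Neither the use of a single reward nor that rule is new. Our contribution is to show that their combination is exactly minimax among all algorithms, together with the finite-budget bounds and the exponent (4).

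Several tools are borrowed. Hölder's inequality is used in Proposition 3.2 as it is for fractional covers by Janson (2004). Our hard instances start from martingales with prescribed absolute value (Gilat, 1977; Protter and Sharpe, 1979). The comparison with a Gaussian likelihood is a finite-sample form of local minimax reasoning (Hájek, 1972). Theorem 3.6 pairs an affine estimator with a hardest pair in Hellinger affinity, as Juditsky and Nemirovski (2009) do for a given design. Theorem 3.7 uses the influence-function method of Catoni (2012). Sub-Gaussian importance sampling was previously obtained by Metelli et al. (2021).

## Appendix B Proofs and Derivations

Section B.1 proves the on-policy theorems, Section B.2 the off-policy theorem, and Section B.3 the comparison of constants.

### B.1 On-Policy Results

We first record some elementary estimates.

**Lemma B.1.** We have $\sum_t\gamma^t(t+1)\le H^2$ and $\frac23H^{3/2}\le\Phi\le H^{3/2}$. For integers $0\le D\le T$, we have $H_D\le He^{-D/H}$.

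*Proof.* Since $H_t\le\gamma^tH$, we get $\sum_t\gamma^t(t+1)=\sum_tH_t\le H^2$. The same inequality gives $H_{t+1}=H_t-\gamma^t\le(1-1/H)H_t$, which proves the bound on $H_D$. Cauchy–Schwarz gives $\Phi^2\le H\sum_t\gamma^t(t+1)\le H^3$.

The function $\varphi(x)=\gamma^{\lfloor x\rfloor}\mathbf 1\{x<T\}$ on $[0,\infty)$ takes values in $[0,1]$ and has integral $H$. Hence
$$\Phi\ge\int_0^\infty\varphi(x)\sqrt x\,dx\ge\int_0^H\sqrt x\,dx=\tfrac23H^{3/2}.\qquad\square$$

*Proof of Proposition 3.2.* The $n_t$ are nonincreasing. Since $\sum_tg_t=K$, the integer $\sum_tn_t$ is less than $K+T=\Lambda+1$. The claims about $\alpha_{it}$ follow from the definition, as does $\sum_t\alpha_{it}\le1$. By this last inequality and Hölder's inequality,
$$\mathbb E\prod_t\big(e^{Y_t^{(i)}}\big)^{\alpha_{it}}\le\prod_t\big(\mathbb Ee^{Y_t}\big)^{\alpha_{it}}.$$
Multiplying over the independent trajectories gives (2). $\square$

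*Proof of Theorem 3.3.* (a) We have $\mathbb E\hat J=\frac\Phi K\sum_tq_t\sqrt{t+1}\,\mathbb ER_t=J$. For $\lambda\in\mathbb R$, apply (2) and Hoeffding's lemma to $Y_t=\lambda\frac\Phi K\sqrt{t+1}\,(R_t-\mathbb ER_t)$. This gives
$$\log\mathbb Ee^{\lambda(\hat J-J)}\le\frac{\lambda^2\Phi^2}{8K^2}\sum_t(t+1)q_t=\frac{\lambda^2\Phi^2}{8K}.\tag{5}$$
Letting $\lambda\to0$ gives the variance bound. Chernoff's method gives the interval.

(b) Put $L=\log(2/\delta)$, $r=(L+1/2)/\Lambda$ and $D=\min\{T,\lfloor1/(2r)\rfloor\}$. Estimate the first $D$ terms of $J$ by (3) with horizon $D$, omitting this step if $D=0$. Estimate each remaining $\mathbb ER_t$ by $1/2$.

Since $\Lambda-D\ge L/r$, part (a) bounds the error on the first $D$ terms by $\sqrt{r/2}\sum_{t<D}\gamma^t\sqrt{t+1}$, with probability at least $1-\delta$. For $D\le t<T$ we have $t+1>1/(2r)$. Each such term therefore contributes an error of at most $\gamma^t/2\le\sqrt{r/2}\,\gamma^t\sqrt{t+1}$. The total error is at most $\Phi\sqrt{r/2}$. The PAC bound follows from $1/2<\log2$. $\square$

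In both parts of the proof of Theorem 3.4, write $\Lambda_*=z_\delta^2\Phi^2/(4\epsilon^2)$. Note that $H\ge1$ and $z_\delta^2\ge z_{1/2}^2>2/5$.

*Proof of Theorem 3.4, upper bound.* Use the stated method with budget $\Lambda=\lfloor(1+\eta)\Lambda_*\rfloor$. If no $\epsilon_0$ works, there is a sequence of parameters and instances with $u=\epsilon/H\to0$ on which this method fails to be correct.

Let $D=\min\{T,\lceil2H\log(1/u)\rceil\}$. Lemma B.1 gives $\Lambda_*\ge z_{1/2}^2H/(9u^2)$, so $D/\Lambda_*\to0$. Hence the method is eventually well defined, and
$$K=\Lambda-D+1=(1+\eta+o(1))\Lambda_*.$$
Its bias is at most $H_D\le Hu^2=u\epsilon$.

Put $\sigma=\Phi/(2\sqrt K)$ and $U=(\hat J-\mathbb E\hat J)/\sigma$. Shortening the horizon only decreases $\Phi$. Thus (5) gives $\operatorname{Var}U\le1$ and $\mathbb P(|U|>x)\le2e^{-x^2/2}$. Moreover, $U$ is a sum of independent centered variables, one per trajectory, each bounded by $2\sqrt{D/K}\to0$.

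Let $\beta=(1+\eta)^{1/4}>1$. Eventually $(1-u)\epsilon/\sigma\ge\beta z_\delta$, so the failure probability is at most $\mathbb P(|U|>\beta z_\delta)$. Pass to a subsequence with $\delta\to\delta_\infty$ and $\operatorname{Var}U\to v\le1$.

If $\delta_\infty=0$, then $z_\delta^2\sim2\log(1/\delta)$, so eventually $2e^{-\beta^2z_\delta^2/2}<\delta$. If $\delta_\infty>0$, then $U$ converges in law to $\sqrt v\,\mathcal N$. This follows from Lindeberg's theorem, or from Chebyshev's inequality when $v=0$. The failure probability then has limit superior at most $Q(\beta z_{\delta_\infty})<\delta_\infty$. Both cases contradict the choice of the sequence. $\square$

The lower bounds use *binary chains*. These are Markov chains $X_t\in\{\pm1\}$ with $X_{-1}=1$, kernels $p_t(y|x)$ and rewards $(1+X_t)/2$. A trajectory of length $h$ reveals $X_0,\dots,X_{h-1}$. An adaptive query $(t,x)$ returns a draw from $p_t(\cdot|x)$. The next lemma transfers lower bounds from binary chains to the MDPs of Section 2, whose rewards are deterministic.

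**Lemma B.2.** Suppose that a fixed or adaptive algorithm with budget $\Lambda$ is $(\epsilon,\delta)$-correct. Then for every $\xi>0$, some algorithm of the same kind and budget is $(\epsilon+\xi,\delta+\xi)$-correct on all binary chains.

*Proof.* Given a chain, build a random MDP with states $(t,x)$, initial state $(0,1)$, actions $1,\dots,A$ and the uniform policy. Draw independent labels $\ell(t,x,a)\sim p_t(\cdot|x)$. Action $a$ at state $(t,x)$ gives reward $(1+\ell(t,x,a))/2$ and leads to $(t+1,\ell(t,x,a))$. States with $t=T$ are absorbing and have reward zero.

Given the labels, the rewards follow the binary chain whose kernels $\hat p_t$ are the empirical label frequencies. Let $J_\ell$ be its return. We have $\mathbb E|\hat p_t(1|x)-p_t(1|x)|\le1/(2\sqrt A)$. Coupling the two chains step by step gives
$$\mathbb E|J_\ell-J|\le\sum_t\gamma^t\,\frac{t+1}{\sqrt A}\le\frac{H^2}{\sqrt A}.$$
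On the random MDP, the algorithm is therefore within $\epsilon+\xi$ of $J$, except with probability at most $\delta+H^2/(\xi\sqrt A)$.

An adaptive run on the random MDP can be simulated exactly, by querying the chain whenever a new label is needed. For a fixed algorithm, attach independent uniform actions to the trajectories of the chain. This reproduces the law of the data on the event that all actions are distinct, which has probability at least $1-\Lambda^2/A$. Taking $A$ large proves the claim. $\square$

*Proof of Theorem 3.4, lower bound.* Suppose that an adaptive algorithm with budget $\Lambda\le(1-\eta)\Lambda_*$ is $(\epsilon,\delta)$-correct. We show that $\epsilon/H$ is bounded below by a positive function of $\eta$.

Choose $\kappa\in(0,1]$, depending only on $\eta$, such that
$$\zeta=e^{7\kappa/2}\sqrt{1-\eta}<1.$$
Put $D=\lceil H/\kappa^2\rceil$, $B=\kappa/(2\sqrt D)$ and $I=[-B,B]$.

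*Step 1: the instances.* For $t\ge-1$ let $b_t=\sqrt{\min\{t+1,D\}}$, and for $t\ge0$ let $\rho_t=b_{t-1}/b_t$. For $\theta\in I$ consider the binary chain
$$p_t^\theta(y|x)=\frac{(1+\rho_txy)\,e^{\theta b_ty}}{2Z_t(\theta,x)}.$$
The normalizer $Z_t$ lies in $[e^{-\kappa/2},e^{\kappa/2}]$, so $p_t^\theta\le e^\kappa p_t^0$.

Let $v_t(\theta,x)$ be the variance of $b_tX_t$ given $X_{t-1}=x$. It equals $4b_t^2\,p_t^\theta(1|x)\,p_t^\theta(-1|x)=b_t^2(1-\rho_t^2)/Z_t^2$. Since $b_t^2(1-\rho_t^2)=b_t^2-b_{t-1}^2\le1$,
$$e^{-\kappa}b_t^2(1-\rho_t^2)\le v_t(\theta,x)\le e^\kappa.\tag{6}$$
The support of $p_t^\theta(\cdot|x)$ does not depend on $\theta$. On that support, $\partial_\theta^2\log p_t^\theta(y|x)=-v_t(\theta,x)$.

*Step 2: the slope of the return.* The map $x\mapsto\mathbb E_\theta[X_t|X_{t-1}=x]$ on $\{\pm1\}$ is affine, with slope
$$\rho_t^\theta=1-p_t^\theta(-1|1)-p_t^\theta(1|-1)\ge1-e^\kappa(1-\rho_t).$$
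Also $\rho_t^\theta\ge0$, because $p_t^\theta(1|1)\ge p_t^\theta(1|-1)$. Let $y_t=\partial_\theta\mathbb E_\theta X_t$. Differentiation gives
$$y_t=\mathbb E_\theta[v_t(\theta,X_{t-1})]/b_t+\rho_t^\theta\,y_{t-1},\qquad y_{-1}=0.$$
We claim that $y_t\ge e^{-2\kappa}b_t$. This holds at $t=-1$. If it holds at $t-1$, then (6) gives
$$\begin{aligned}
y_t&\ge e^{-2\kappa}b_t\big[e^\kappa(1-\rho_t^2)+\rho_t\big(1-e^\kappa(1-\rho_t)\big)\big]\\
&=e^{-2\kappa}b_t\big[e^\kappa(1-\rho_t)+\rho_t\big]\ge e^{-2\kappa}b_t,
\end{aligned}$$
which proves the claim. Next, the inequality $\sqrt h-\sqrt D\le h/(4\sqrt D)$ and Lemma B.1 give
$$\Phi-\sum_t\gamma^tb_t\le\frac{H^2}{4\sqrt D}\le\frac{3\kappa}8\,\Phi.$$
Since $1-3\kappa/8\ge e^{-\kappa}$, we obtain
$$J(\theta')-J(\theta)\ge\tfrac12e^{-3\kappa}\Phi\,(\theta'-\theta)\qquad\text{for }\theta<\theta'\text{ in }I.$$

Assume for now that the algorithm is $(\epsilon,\delta)$-correct on binary chains. Project its output onto the interval $J(I)$ and invert $J$. This gives an estimator $\hat\theta\in I$ with
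$$\mathbb P_\theta(|\hat\theta-\theta|>w)\le\delta\quad\text{for all }\theta\in I,\qquad w=2e^{3\kappa}\epsilon/\Phi.\tag{7}$$

*Step 3: comparison with a Gaussian likelihood.* Fix the internal randomness and a possible sequence of answers. Its likelihood $\mathcal L(\theta)$ is a product of at most $\Lambda$ transition probabilities. By (6), whichever queries were made,
$$(\log\mathcal L)''\ge-M\ \text{ on }I,\qquad M=e^\kappa(1-\eta)\Lambda_*.$$
Note that $w\sqrt M=\zeta z_\delta$.

Let $k>1$ and $|\theta_0|\le B-kw$. On $[-kw,kw]$, the function
$$F(x)=\big(\mathcal L(\theta_0+x)+\mathcal L(\theta_0-x)\big)e^{Mx^2/2}$$
is a sum of two log-convex functions. It is thus convex and even, and hence nondecreasing on $[0,kw]$. Comparing $F$ with $F(w)$ on $[0,w]$ and on $[w,kw]$ yields
$$\int_{w<|\theta-\theta_0|\le kw}\mathcal L\,d\theta\ \ge\ G\int_{|\theta-\theta_0|\le w}\mathcal L\,d\theta,\qquad G=\frac{Q(w\sqrt M)-Q(kw\sqrt M)}{1-Q(w\sqrt M)}.$$

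Take $\theta_0=\hat\theta$, sum over the answer sequences with $|\hat\theta|\le B-kw$, and average over the internal randomness. By (7), the left side becomes at most $2B\delta$. On the right, the conditions $|\theta|\le B-(k+1)w$ and $|\hat\theta-\theta|\le w$ imply $|\hat\theta|\le B-kw$. So the right side is at least $2G(B-(k+1)w)(1-\delta)$. Therefore
$$\delta\ge\Big(1-\frac{(k+1)w}B\Big)(1-\delta)\,G.\tag{8}$$
With $M$ held fixed, (8) is continuous in $(w,\delta)$. Applying Lemma B.2 and letting $\xi\to0$ thus removes the temporary assumption of Step 2.

*Step 4: conclusion.* The function $Q(x)e^{x^2/2}=\sqrt{2/\pi}\int_0^\infty e^{-xu-u^2/2}\,du$ is decreasing. Also $1-Q(\zeta z_\delta)\le1-\delta$ and $z_\delta^2/2>1/5$. For $k>1/\zeta$ these facts give
$$(1-\delta)G\ge Q(\zeta z_\delta)-Q(k\zeta z_\delta)\ge\beta\delta,\qquad\beta=e^{(1-\zeta^2)/5}-e^{-(k^2\zeta^2-1)/5}.$$
Choose $k$, depending only on $\eta$, so large that $\beta>1$. Then (8) implies $(k+1)w/B\ge1-1/\beta$.

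On the other hand, $D\le2H/\kappa^2$ and Lemma B.1 give
$$\frac wB=\frac{4e^{3\kappa}\epsilon\sqrt D}{\kappa\Phi}\le\frac{9e^{3\kappa}}{\kappa^2}\cdot\frac\epsilon H.$$
Hence $\epsilon/H$ is at least a positive number that depends only on $\eta$. Taking $\epsilon_0$ below this number proves the lower bound. $\square$

*Proof of Theorem 3.6.* For $r>0$ define $u_t>0$ by $\cosh u_t=e^{r(t+1)}$. Then $\tanh u_t=\sqrt{1-e^{-2r(t+1)}}$.

*Upper bound.* Take $r=r(\epsilon)$, so that $\sum_t\gamma^t\tanh u_t=2\epsilon$. Put $X_t=2R_t-1$ and $V=\sum_t\gamma^t\mathbb EX_t=2J-H$. Define
$$q_t=\frac{\lambda\gamma^t}{\sinh u_t\cosh u_t},\qquad S=\sum_{i,t}\alpha_{it}u_tX_t^{(i)},\qquad\hat J=\frac12\Big(H+\frac S\lambda\Big),$$
where $\lambda>0$ is chosen so that $\sum_t(t+1)q_t=K$. Since $|X_t|\le1$, convexity gives
$$\mathbb Ee^{\pm u_tX_t}\le\cosh u_t\pm\mathbb EX_t\sinh u_t=\frac{1+\sinh u_t\cosh u_t\,(\tanh u_t\pm\mathbb EX_t)}{\cosh u_t}.$$
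By (2) and $\log(1+x)\le x$,
$$\log\mathbb Ee^{\pm S}\le-rK+\lambda(2\epsilon\pm V).$$
Markov's inequality gives $\mathbb P(\pm(S/\lambda-V)>2\epsilon)\le e^{-rK}$ for each sign. This proves the upper bound.

*Lower bound.* Take any $r>r(\epsilon)$. Put $\mu_t=\tanh u_t$, $\mu_{-1}=0$ and $\rho_t=\mu_{t-1}/\mu_t\in[0,1)$. Define three binary chains by
$$p_t^0(y|x)=\frac{1+\rho_txy}2,\qquad p_t^\pm(y|x)=p_t^0(y|x)\,\frac{1\pm\mu_ty}{1\pm\mu_{t-1}x}.$$
The kernels $p_t^\pm$ sum to one because $\mu_t\rho_t=\mu_{t-1}$. Under $p^0$, each $X_t$ is a uniform sign.

The likelihood ratio of $(X_0,\dots,X_t)$ under $p^\pm$ relative to $p^0$ telescopes to
$$1\pm\mu_tX_t=e^{-r(t+1)}e^{\pm u_tX_t}.$$
Hence $\mathbb E^\pm X_t=\pm\mu_t$. By (4), the two returns are $H/2\pm\epsilon'$ for some $\epsilon'>\epsilon$.

Consider $n\le\Lambda$ trajectories with lengths $h_i$ and total length $\Lambda'\le\Lambda$. The likelihood ratios of the data are $e^{-r\Lambda'}e^{\pm W}$, where
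$$W=\sum_iu_{h_i-1}X_{h_i-1}^{(i)}.$$
Under $p^0$ the signs in $W$ are independent and uniform. Flip them one at a time. This gives a path from $W$ to $-W$ with steps of size at most $2u_{T-1}$. So at least one of the $n$ sums obtained after a flip has absolute value at most $u_{T-1}$. Each of these sums has the law of $W$. Therefore $\mathbb P^0(|W|\le u_{T-1})\ge1/\Lambda$, which also holds when $n=0$.

At any accuracy smaller than $\epsilon'$, no output is correct for both chains. The two error probabilities thus sum to at least the integral of the smaller density, which is
$$e^{-r\Lambda'}\,\mathbb E^0e^{-|W|}\ge\frac{e^{-r\Lambda'-u_{T-1}}}\Lambda\ge\frac{e^{-r(\Lambda'+T)}}{2\Lambda}.\tag{9}$$
The last step uses $e^{u}\le2\cosh u$. Apply Lemma B.2 with $\xi<\epsilon'-\epsilon$. Letting $\xi\to0$ and then $r\downarrow r(\epsilon)$ proves the lower bound. The asymptotic formula for $\Lambda_{\rm fix}$ follows by taking logarithms in the two bounds. $\square$

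### B.2 Off-Policy Results

*Proof of Theorem 3.7.* Put $L=\log(2/\delta)$, $X_t=2R_t-1$ and $V=\sum_t\gamma^t\mathbb E[\omega_tX_t]=2\bar J-H$. Set
$$q_t=\frac{K\gamma^t}{\Phi_d}\sqrt{\frac{d_t}{t+1}},\qquad u_t=\sqrt{\frac{2L(t+1)}{Kd_t}},\qquad\lambda=\frac{\sqrt{2KL}}{\Phi_d}.$$
Then $\sum_t(t+1)q_t=K$, $q_tu_t=\lambda\gamma^t$ and $\sum_tq_tu_t^2d_t/2=L$. Define
$$S=\sum_{i,t}\alpha_{it}\operatorname{arsinh}\big(u_t\omega_t^{(i)}X_t^{(i)}\big),\qquad\hat J=\frac12\Big(H+\frac S\lambda\Big).$$
For all real $x$,
$$e^{\pm\operatorname{arsinh}x}=\sqrt{1+x^2}\pm x\le1\pm x+x^2/2.$$
Together with (2), this gives $\log\mathbb Ee^{\pm S}\le\pm\lambda V+L$. By Markov's inequality, $|S-\lambda V|\le2L$ with probability at least $1-2e^{-L}=1-\delta$. On this event,
$$|\hat J-\bar J|\le L/\lambda=\Phi_d\sqrt{L/(2K)}.$$

For the converse, take the chains $p^\pm$ from the proof of Theorem 3.6 and the MDPs of Lemma B.2. Add an exit action at the initial state. It gives reward zero and leads to an absorbing state with reward zero. The behavior policy exits with probability $1-1/d$, and the target policy never exits. Both are otherwise uniform. Then $\mathbb E\omega_t^2=d$ for all $t$, and the target return is unchanged.

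The simulation in Lemma B.2 still applies, with the exits drawn independently. Condition on which trajectories exit. These carry no information about the chain. The others have a total length $\Lambda'$ with $\mathbb E\Lambda'\le\Lambda/d$, and (9) holds conditionally. By Jensen's inequality, the two error probabilities sum to at least $e^{-r(\Lambda/d+T)}/(2\Lambda)$. Let $\xi\to0$ and $r\downarrow r(\epsilon)$ as before. $\square$

### B.3 Further Analysis

*Proof of Proposition 3.5.* The bounds in terms of $H$ are in Lemma B.1. The Cauchy–Schwarz step there is strict when $T\ge2$.

We next show that $\Phi<C$. The sequence $c_t=\gamma^t(\gamma^t+2H_{t+1})$ is decreasing. Put $e_j=\sqrt{c_j}-\sqrt{c_{j+1}}>0$ for $j<T$, with $c_T=0$ if $T$ is finite. Then $\sqrt{c_s}=\sum_{j\ge s}e_j$ and $H_t^2=\sum_{s\ge t}c_s$. Minkowski's inequality gives
$$H_t\le\sum_{j\ge t}e_j\sqrt{j-t+1}\le\sum_{j\ge t}e_j\sqrt{j+1}.$$
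The second inequality is strict for $1\le t<T$. Summing by parts, for $T\ge2$ we get
$$\Phi=\sum_tH_t\big(\sqrt{t+1}-\sqrt t\big)<\sum_je_j(j+1)=C.$$

If $T=\infty$, then $c_t=\gamma^{2t}(1+\gamma)/(1-\gamma)$. Hence $C^2=(1+\gamma)H^3\ge(1+\gamma)\Phi^2$. As $\gamma\to1$, a Riemann sum gives
$$(1-\gamma)^{3/2}\,\Phi\to\int_0^\infty e^{-x}\sqrt x\,dx=\frac{\sqrt\pi}2,$$
so $C^2/\Phi^2\to8/\pi$.

If $\gamma=1$, then $c_t=2(T-t)-1$. Hence $C\sim\frac{2\sqrt2}3T^{3/2}$ and $\Phi\sim\frac23T^{3/2}$, so $C^2/\Phi^2\to2$. $\square$
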